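# A sharp computational threshold for mixtures of multivariate contaminated normal distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of $p$-variate contaminated normal distributions are shown to undergo a computational phase transition in the degree of contamination $\eta$. The covariance matrices are arbitrary, apart from an eigenvalue constraint, and no separation between clusters is assumed. If $\eta\ge 5+2\sqrt6$, a mixture with any fixed number of clusters can be learned in total variation from $O(p^2)$ observations, which is optimal, in $O(p^6)$ operations. If $\eta<5+2\sqrt6$, no fixed power of $p$ suffices for statistical query algorithms. The threshold does not depend on the proportion of bad points, and it falls to $\eta=1$ when the clusters have equal volume. The positive result extends to cluster-specific contamination and yields nearly Bayes-optimal clustering and detection of bad points.

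*Keywords:* Contaminated normal distribution, mixture models, model-based clustering, statistical query, statistical–computational gap.

## 1. Introduction

A mixture of a fixed number $G$ of $p$-variate normal distributions can be learned from about $p^2$ observations if computation is free (Ashtiani et al., 2020). The efficient algorithms for general covariance matrices, however, cost a power of $p$ that grows with $G$ (Moitra and Valiant, 2010; Bakshi et al., 2022). Diakonikolas et al. (2017) showed that this growth is unavoidable for statistical query algorithms. In their example the clusters are stacked like pancakes along a hidden direction, and many moments of the mixture agree with those of one normal distribution.

The known improvements restrict the model. Anderson et al. (2024) obtain a fixed power of $p$ for separated components with a common mean. For a common covariance matrix, they and Buhai and Steurer (2023) obtain a power that depends on the smallest weight. Kalavasis et al. (2026) treat components whose characteristic functions decay slowly, which excludes those considered here.

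To accommodate mild outliers, Punzo and McNicholas (2016) give each cluster the contaminated normal distribution of Tukey (1960). A cluster then consists of good points and of bad points, which have the same mean and a covariance matrix inflated by a factor $\eta$. They present use in higher dimensions, where outliers cannot be seen, as a main advantage of the model, but their ECM algorithm is not guaranteed to find a good fit. Because the model is a normal mixture with $2G$ components, one might expect it to be at least as hard as the uncontaminated one.

It turns out that there are two regimes, separated by
$$\eta^*=5+2\sqrt6\approx9.899 .$$

- **Strong contamination** ($\eta\ge\eta^*$) closes the gap between statistics and computation. After the observations are weighted by a power of their length, the fourth moment is a short sum of squares, in which no direction can be hidden.
- **Weak contamination** ($\eta<\eta^*$) leaves the gap open. The bad points of one cluster can pass for good points of a larger cluster, and this can be used to match moments of any order.

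The number $\eta^*$ is the ratio of the squares of the two positive zeros of the fourth Hermite polynomial. Tukey's classical choice, $\eta=9$, lies just on the hard side.

The result is stated in Section 2. An algebraic identifiability result is proved (Section 3) and turned into an estimator (Section 4), and the matching lower bound is given (Section 5). The sample size, clustering and the detection of bad points are considered in Section 6, and the paper ends with a discussion (Section 7).

## 2. Methodology

### 2.1. The general model

Let $\phi(\cdot;\mu,\Sigma)$ be the normal density. The random vector $X\in\mathbb R^p$ has density
$$\sum_{g=1}^G\pi_g\left[\alpha_g\phi(x;\mu_g,\Sigma_g)+(1-\alpha_g)\phi(x;\mu_g,\eta_g\Sigma_g)\right].\tag{1}$$
Its $2G$ normal components are indexed by $j=(g,h)$, with $h=1$ for good and $h=2$ for bad. Their probabilities are $q_{g1}=\pi_g\alpha_g$ and $q_{g2}=\pi_g(1-\alpha_g)$, and their covariance matrices are $S_{g1}=\Sigma_g$ and $S_{g2}=\eta_g\Sigma_g$.

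Following Celeux and Govaert (1995), three letters say whether the volumes, shapes and orientations of the $\Sigma_g$ are equal (E) or variable (V), with I for the identity. Thus VVV is unconstrained, VVE has common eigenvectors, and EVV has equal determinants.

For an integer $K$, let $\mathcal F_p(K)$ be the set of mixtures (1) such that, for every $g$,
$$\pi_g\ge\frac1K,\qquad \frac12<\alpha_g\le1-\frac1K,\qquad 1<\eta_g\le K,\qquad \Sigma_g\succeq\frac1K\operatorname{Cov}(X).\tag{2}$$
The last condition is an affine invariant form of the usual constraint on the smallest eigenvalue (cf. Ingrassia, 2004). The first implies $G\le K$.

### 2.2. Tractable and hard families

Write $d_{\rm TV}$ for the total variation distance. A family of mixtures is **tractable** if, for every $K$ and $\delta>0$, there are a constant $C$ and an algorithm with the following property. For every $p$, given $Cp^2$ observations from a member $P$ of the family in $\mathcal F_p(K)$, it performs at most $Cp^6$ operations and returns a mixture $\hat P$ of the form (1) such that $d_{\rm TV}(\hat P,P)\le\delta$ with probability at least $1-\delta$. Arithmetic is over the reals, and diagonalizing an $N\times N$ matrix counts as $O(N^3)$ operations.

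A statistical query (SQ) algorithm with tolerance $t$ adaptively chooses functions $\varphi:\mathbb R^p\to[-1,1]$ and receives numbers within $t$ of $E\varphi(X)$ (Kearns, 1998). This models methods based on averages over about $t^{-2}$ observations. A family is **SQ-hard** if, for every positive integer $c$, there are $K$ and $\delta>0$ such that the following holds for all large $p$. Any algorithm making at most $\exp(\sqrt p/10)$ queries of tolerance $p^{-c}$ has, for some member in $\mathcal F_p(K)$ and some valid answers, probability less than $1/2$ of reaching accuracy $\delta$.

### 2.3. The threshold

**Theorem 1.** *Fix $\alpha\in(1/2,1)$ and $\eta>1$, and consider mixtures (1) with $\alpha_g=\alpha$ and $\eta_g=\eta$ for all $g$.*

*(a) If $\eta\ge\eta^*$, model VVV is tractable.*

*(b) If $\eta<\eta^*$, models VVE and VVV are SQ-hard. If also $(1-\alpha)\sqrt\eta<\alpha$, this holds with any $\delta<1/2$.*

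*(c) Model EVV is tractable for every $\eta>1$.*

Part (a) will be proved with cluster-specific contamination. Put
$$e_g(s)=\alpha_g+(1-\alpha_g)\eta_g^s,\qquad \kappa_g(s)=\frac{e_g(s)\,e_g(s+2)}{e_g(s+1)^2}.$$
The condition needed is
$$\text{there is } s\in[-K,K] \text{ such that } \kappa_g(s)\ge3 \text{ for all } g.\tag{3}$$
For $s=0$, it says that each cluster has marginal kurtosis at least 9. This holds in the contaminated scenario simulated by Punzo and McNicholas (2016), where the values of $\kappa_g(0)$ are 4.86 and 3.91.

With $y=(1-\alpha_g)\eta_g^{s+1}/\alpha_g$, we have
$$\kappa_g(s)=1+\frac{y}{(1+y)^2}\,\frac{(\eta_g-1)^2}{\eta_g}.$$
The maximum is at $y=1$, and it is at least 3 exactly when $\eta_g\ge\eta^*$. Hence (3) implies $\eta_g\ge\eta^*$. Conversely, a common pair $(\alpha,\eta)$ with $\eta\ge\eta^*$ satisfies (3) with $s=\log\{\alpha/(1-\alpha)\}/\log\eta-1$.

## 3. Identifiability from fourth moments

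Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $\|\cdot\|_F$. Distances in $\mathbb S$ refer to this norm, while $\|\cdot\|$ is the operator norm. Orthogonal projection on a subspace $W$ is denoted by $\Pi_W$. For a subspace $V\subset\mathbb R^p$, put $\mathbb S(V)=\{\Pi_VA\Pi_V:A\in\mathbb S\}$.

For $Q\in\mathbb S$, define three operators on $\mathbb S$ by
$$(Q\otimes Q)A=\langle Q,A\rangle Q,\qquad [Q]A=QAQ,\qquad \mathcal R_Q=Q\otimes Q+2[Q].$$
The operator $\mathcal R_Q$ represents the quartic form $3(u'Qu)^2$. If $X\sim N(\mu,S)$, $U=\mu\mu'$ and $T=S+U$, then the covariance operator $\mathcal C$ of $XX'$ satisfies
$$\langle A,\mathcal CA\rangle=2\operatorname{tr}(ASAS)+4\mu'ASA\mu,\qquad\text{so that}\qquad \mathcal C=2[T]-\tfrac23\mathcal R_U.\tag{4}$$
The fourth moment operator of $X$ is therefore $\mathcal R_T-\frac23\mathcal R_U$. The negative sign is what allows a normal mixture to hide its means.

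Contamination can change this sign. Let $w_1,w_2>0$, $m_k=w_1+w_2\eta^k$ and $\kappa=m_0m_2/m_1^2$. The map $Q\mapsto\mathcal R_Q$ is quadratic, so completing the square gives, for any $\Sigma,U\in\mathbb S$,
$$w_1\mathcal R_{\Sigma+U}+w_2\mathcal R_{\eta\Sigma+U}-\tfrac23m_0\mathcal R_U=\mathcal R_Q+m_0\Big(\frac13-\frac1\kappa\Big)\mathcal R_U,\qquad Q=\frac{m_2\Sigma+m_1U}{\sqrt{m_2}}.\tag{5}$$

Proposition 1 shows that a short sum of operators $\mathcal R_Q$ determines the matrices $Q$ up to a space of bounded dimension. The argument that follows (9) is an approximate form of the Hessian condition of Anderson et al. (2024, Proposition 2.4). Here it is used without semidefinite programming and without a bound on Frobenius norms.

One construction is used twice. For a subspace $W\subset\mathbb S$ with orthonormal basis $\{A_a\}$, let $\operatorname{dir}(W,t)$ be the span of the eigenvectors of $\sum_aA_a^2$ with eigenvalue above $t^2$. That matrix has trace $\dim W$, and $(u'A_au)^2\le|A_au|^2$ for unit $u$. Hence
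$$\dim\operatorname{dir}(W,t)\le\frac{\dim W}{t^2},\qquad \|\Pi_W(uu')\|_F\le t\quad\text{for every unit } u\perp\operatorname{dir}(W,t).\tag{6}$$

**Proposition 1.** *Let $Q_1,\dots,Q_J\in\mathbb S$ satisfy $\|Q_l\|\le L$, and let $\mathcal M$ be self-adjoint with $\|\mathcal M-\sum_l\mathcal R_{Q_l}\|\le L\gamma$. Suppose that $\gamma>0$ is small enough in terms of $J$ and $L$. Then a subspace $W\subset\mathbb S$ can be computed from $\mathcal M$ such that*
$$\operatorname{dist}(Q_l,W)=O(\gamma^{1/16})\quad\text{for all } l.$$
*The implied constant depends only on $J$ and $L$. Both $\dim W$ and the number of operations divided by $p^6$ are bounded in terms of $J$ and $\gamma$.*

*Proof.* Write $\mathcal M=\mathcal L+\mathcal E$, where $\mathcal L=\sum_lQ_l\otimes Q_l$ has rank at most $J$ and $\|\mathcal E\|=O(1)$. At most $J$ eigenvalues of $\mathcal M$ exceed $\gamma^{-2}$. So we can choose $\Lambda\in\{\gamma^{-4},\gamma^{-6},\dots,\gamma^{-2J-4}\}$ such that none lies in $(\gamma^2\Lambda,\Lambda]$. Let $F_1,\dots,F_r$ be orthonormal eigenvectors for the eigenvalues $\lambda_a>\Lambda$. Let $W_0$ be their span and $\Pi=\Pi_{W_0}$.

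*Step 1: the large matrices.* Both $\mathcal L$ and $\sum_l[Q_l]$ are unchanged by an orthogonal recombination of the $Q_l$. We may therefore assume that the matrices $B_l=\Pi Q_l$ are mutually orthogonal, and we still have $\|Q_l\|=O(1)$. Since $\sum_lB_l\otimes B_l\succeq(\Lambda-O(1))\Pi$, exactly $r$ of them are nonzero, say the first $r$. Their norms $b_l=\|B_l\|_F$ satisfy $b_l^2\ge\Lambda/2$.

For $l\le r$, we have $\mathcal LB_l=b_l^2Q_l$ and $(1-\Pi)\mathcal MB_l=0$. Thus $b_l^2(Q_l-B_l)=-(1-\Pi)\mathcal EB_l$. It follows that
$$\|Q_l-B_l\|_F=O(\Lambda^{-1/2}),\qquad \|E_l\|=O(\Lambda^{-1/2})\qquad(l\le r),\tag{7}$$
where the $E_l=B_l/b_l$ form an orthonormal basis of $W_0$. For $l>r$, the matrix $Q_l$ is orthogonal to $W_0$, so
$$\|Q_l\|_F^4\le\langle Q_l,\mathcal LQ_l\rangle\le(\gamma^2\Lambda+O(1))\|Q_l\|_F^2 .$$
Hence $\|Q_l\|_F=O(\gamma\sqrt\Lambda)$ for $l>r$.

*Step 2: removing them.* Put $\mathcal K=\sum_a\lambda_a[F_a]$. Changing the basis of $W_0$ gives
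$$\mathcal KA=\sum_{a,b}\langle E_a,\mathcal ME_b\rangle E_aAE_b .$$
The coefficients equal $b_a^2\delta_{ab}+O(1)$. By (7), $\mathcal K=\sum_{l\le r}[Q_l]+O(\gamma)$ in operator norm.

Let $\mathcal N=\sum_{l>r}\mathcal R_{Q_l}$. Then $\mathcal NE_a=2\sum_{l>r}Q_lE_aQ_l$, and $\|Q_lE_aQ_l\|_F\le\|Q_l\|_F\|E_a\|\|Q_l\|=O(\gamma)$. Thus $\|\mathcal N\Pi\|=O(\gamma)$. Together with (7), this shows that the computable operator $\mathcal H=(1-\Pi)(\mathcal M-2\mathcal K)(1-\Pi)$ satisfies
$$\|\mathcal H-\mathcal N\|=O(\gamma).\tag{8}$$

*Step 3: the remaining matrices.* The Hilbert–Schmidt norm of $\mathcal N$ is at most $3\sum_{l>r}\|Q_l\|_F^2\le\Lambda/2$. Let $W_1$ be spanned by the eigenvectors of $\mathcal H$ whose eigenvalues exceed $\sqrt\gamma$ in absolute value. By (8), $\dim W_1\le\Lambda^2/\gamma$ and $\|\mathcal H\|\le\Lambda$.

Put $V=\operatorname{dir}(W_1,\sqrt\gamma/\Lambda)$. For a unit vector $u\perp V$, (6) and (8) give $\|\mathcal N(uu')\|_F=O(\sqrt\gamma)$. Hence, for every unit vector $y$,
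$$y'\mathcal N(uu')y=\sum_{l>r}\left[(u'Q_lu)(y'Q_ly)+2(y'Q_lu)^2\right]=O(\sqrt\gamma).\tag{9}$$
Taking $y=u$ gives $u'Q_lu=O(\gamma^{1/4})$. Substituting this in (9) gives $y'Q_lu=O(\gamma^{1/8})$. Therefore $\|Q_l-\Pi_VQ_l\Pi_V\|=O(\gamma^{1/8})$ for $l>r$.

Set $W=W_0+W_1+\mathbb S(V)$, and let $A\perp W$ with $\|A\|_F=1$. Then $\Pi_VA\Pi_V=0$, so $\|Q_lAQ_l\|_F=O(\gamma^{1/8})$ for $l>r$. Also, $\langle A,\mathcal NA\rangle=O(\sqrt\gamma)$. Thus
$$\sum_{l>r}\langle A,Q_l\rangle^2=\langle A,\mathcal NA\rangle-2\sum_{l>r}\langle A,Q_lAQ_l\rangle=O(\gamma^{1/8}).$$
With (7), this proves the distance bound. The dimension is bounded by (6), and the main cost is diagonalizing two operators on $\mathbb S$. ∎

## 4. Estimation

In this section, implied constants depend only on $K$, and also on $\eta$ in Section 4.5. The accuracy $\gamma$ is chosen small in terms of these and $\delta$. Separate steps use fresh observations.

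### 4.1. Standardization

In coordinates where $EX=0$ and $\operatorname{Cov}(X)=I$, condition (2) gives $\|\Sigma_g\|\le K$ and $|\mu_g|^2\le K$. Hence $E|X|^4=O(p^2)$. By Chebyshev's inequality, the mean and covariance matrix of $Cp^2$ observations have errors below $1/2$, in Euclidean and Frobenius norm, with probability $1-O(1/C)$.

After standardizing with these estimates, we may assume that, for some $L=L(K)$,
$$|\mu_g|\le L,\qquad L^{-1}I\preceq S_j\preceq LI.\tag{10}$$
An affine map preserves total variation distances, the parameters $\alpha_g$ and $\eta_g$, and equality of determinants. For $j=(g,h)$, put
$$U_g=\mu_g\mu_g',\qquad T_j=S_j+U_g,\qquad \rho_j=\operatorname{tr}(S_j)/p .$$

### 4.2. Weighted moments

Given observations $x_1,\dots,x_n$ and weights $\omega_i$, define
$$M=\frac1n\sum_i\omega_ix_ix_i',\qquad \mathcal M=\frac1n\sum_i\omega_i\,(x_ix_i')\otimes(x_ix_i').$$
Let $j(i)$ be the unobserved component of $x_i$. Put $w_j=n^{-1}\sum_{j(i)=j}\omega_i$, and let $\hat T_j$ be the weighted mean of $x_ix_i'$ in component $j$. Then $M=\sum_jw_j\hat T_j$.

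With $n$ of order $p^2$, the operator $\mathcal M$ need not be close to its expectation. Lemma 1 shows that it has the same algebraic form nonetheless.

**Lemma 1.** *There are $C_\gamma$ and $p_\gamma$ such that, for $p\ge p_\gamma$ and $n=C_\gamma p^2$, both statements below hold with probability at least $1-\gamma$.*

*(i) For all $i$, $\big||x_i|^2/p-\rho_{j(i)}\big|\le\gamma$.*

*(ii) Suppose that $\omega_i=\bar\omega_{j(i)}+O(\gamma)$ for all $i$, where the $\bar\omega_j$ are positive and $\bar\omega_j+1/\bar\omega_j=O(1)$. Then $w_j=q_j\bar\omega_j+O(\gamma)$, $\|\hat T_j-T_j\|_F=O(\gamma)$ and*
$$\Big\|\mathcal M-\sum_{j=(g,h)}w_j\big(\mathcal R_{\hat T_j}-\tfrac23\mathcal R_{U_g}\big)\Big\|=O(\gamma).$$

*Proof.* Gaussian concentration of the norm and a union bound give (i) for large $p$. The component counts satisfy $|n_j/n-q_j|\le\gamma$ with high probability. Condition on the labels, and put $Y_i=x_ix_i'-T_{j(i)}$.

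We use Theorem 1 of Tikhomirov (2018). Let $Y$ be a centred vector in dimension $D$, with covariance $\mathcal C$ and $E\langle Y,A\rangle^4\le B\langle A,\mathcal CA\rangle^2$ for all $A$. The theorem states that, for $N\ge2D$ copies and with probability at least $1-1/D$, their second moment operator differs from $\mathcal C$ in norm by at most an absolute constant times
$$\|\mathcal C\|\Big\{\frac1N\max_i\langle Y_i,\mathcal C^{-1}Y_i\rangle+\sqrt{BD/N}\,\big(1+\log^4(N/D)\big)\Big\}.$$

In component $j$, the eigenvalues of $\mathcal C_j$ lie between two positive constants, by (4) and (10). Each $\langle Y,A\rangle$ is a quadratic polynomial in normal variables, so $B$ is an absolute constant. By (i), $\|Y_i\|_F=O(p)$. Thus, for $C_\gamma$ large and with high probability,
$$\Big\|\frac1{n_j}\sum_{j(i)=j}Y_i\otimes Y_i-\mathcal C_j\Big\|\le\gamma,\qquad \Big\|\frac1{n_j}\sum_{j(i)=j}Y_i\Big\|_F\le\gamma .$$
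The second bound follows from Chebyshev's inequality.

Now multiply the terms by arbitrary factors $1+O(\gamma)$. The first average changes by $O(\gamma)$, because its terms are positive semidefinite. So does the second, by the Cauchy–Schwarz inequality applied to the $\langle Y_i,A\rangle$ for unit $A$. Hence $\|\hat T_j-T_j\|_F=O(\gamma)$, and component $j$ contributes
$$w_j\{\hat T_j\otimes\hat T_j+\mathcal C_j+O(\gamma)\}$$
to $\mathcal M$. It remains to use (4) and $\|[\hat T_j]-[T_j]\|=O(\gamma)$. ∎

### 4.3. From subspaces to estimates

Say that subspaces $V\subset\mathbb R^p$ and $W\subset\mathbb S$ **locate** the mixture to accuracy $\varepsilon$ if $\operatorname{dist}(\mu_g,V)\le\varepsilon$ and $\operatorname{dist}(\Sigma_g,W)\le\varepsilon$ for every $g$.

**Lemma 2.** *Suppose that (10) holds, that the $\eta_g$ are bounded away from 1, and that subspaces of dimension at most $D$ locate the mixture to a small accuracy $\varepsilon$. Then a mixture $\hat P$ of the form (1) can be computed such that $d_{\rm TV}(\hat P,P)=O(\varepsilon)$ with probability $1-O(\varepsilon)$. The implied constants do not depend on $D$. The computation uses $C$ observations and $Cp^3$ operations, where $C=C(K,D,\varepsilon)$.*

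*Proof.* In component $j$, (4) gives $E\|\Pi_W(XX'-S_j)\|_F^2=O(D+1)$. Draw enough observations to meet every component with probability $1-\varepsilon$. Around each $\Pi_W(x_ix_i')$, take an $\varepsilon$-net of a ball in $W$ of radius $O(\sqrt{(D+1)/\varepsilon})$. With probability $1-O(\varepsilon)$, the union of these nets contains matrices $S'$ and $S''$ within $O(\varepsilon)$ of $\Sigma_g$ and $\eta_g\Sigma_g$, for every $g$.

For such a pair, $\hat\eta=\operatorname{tr}S''/\operatorname{tr}S'$ equals $\eta_g+O(\varepsilon/\sqrt p)$. Hence $\|\hat\eta S'-\eta_g\Sigma_g\|_F=O(\varepsilon)$.

List all valid mixtures (1) with at most $K$ clusters that can be formed from pairs $(S',\hat\eta)$, from an $\varepsilon$-net of the ball of radius $L$ in $V$, and from $\varepsilon$-grids for the proportions. The size $N$ of this list does not depend on $p$. By (10), the normal Kullback–Leibler formula and Pinsker's inequality, some member is within $O(\varepsilon)$ of $P$.

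The Scheffé tournament then selects a member within $O(\varepsilon)$ of $P$, with probability $1-\varepsilon$, from $O(\varepsilon^{-2}\log(N/\varepsilon))$ observations. It only needs to evaluate and simulate the candidates (Devroye and Lugosi, 2001, Chapter 6; Daskalakis and Kamath, 2014). ∎

It is therefore enough to locate the mixture. For $p$ below a constant, we take $V=\mathbb R^p$ and $W=\mathbb S$, so $p$ may be assumed large.

### 4.4. Model VVV

The next result contains Theorem 1(a). Its algorithm does not need to know $G$, $\alpha_g$, $\eta_g$ or $s$.

**Proposition 2.** *For every $K$ and $\delta$, there is $C$ such that every member of $\mathcal F_p(K)$ satisfying (3) is learned to accuracy $\delta$, with probability at least $1-\delta$, from $Cp^2$ observations in $Cp^6$ operations.*

*Proof.* Use the weights $\omega_i=(|x_i|^2/p)^{\tilde s}$. Assume first that $|\tilde s-s|\le\gamma$, where $s$ satisfies (3). Lemma 1 applies with $\bar\omega_j=\rho_j^s$. Since $\rho_{g2}=\eta_g\rho_{g1}$,
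$$m_{gk}:=w_{g1}+w_{g2}\eta_g^k=\pi_g\rho_{g1}^s\,e_g(s+k)+O(\gamma),\qquad k=0,1,2 .$$
Hence $\hat\kappa_g:=m_{g0}m_{g2}/m_{g1}^2\ge3-O(\gamma)$.

Define $\hat\Sigma_g$ and $\hat U_g$ by the two equations
$$\hat T_{g1}=\hat\Sigma_g+\hat U_g,\qquad \hat T_{g2}=\eta_g\hat\Sigma_g+\hat U_g .$$
They are within $O(\gamma)$ of $\Sigma_g$ and $U_g$ in Frobenius norm. In particular, $\|\mathcal R_{\hat U_g}-\mathcal R_{U_g}\|=O(\gamma)$. By Lemma 1 and (5),
$$\mathcal M=\sum_g\Big\{\mathcal R_{Q_g}+m_{g0}\Big(\frac13-\frac1{\hat\kappa_g}\Big)\mathcal R_{\hat U_g}\Big\}+O(\gamma),\qquad Q_g=\frac{m_{g2}\hat\Sigma_g+m_{g1}\hat U_g}{\sqrt{m_{g2}}}.$$
Any negative coefficient here is $O(\gamma)$, and its term can be moved to the error. Proposition 1, with $J=2K$ and zero matrices added if necessary, gives a subspace $W_*$ of bounded dimension within $O(\gamma^{1/16})$ of every $Q_g$.

The second moment now reveals the means, even when $\hat\kappa_g=3$. Indeed, $M=\sum_g(m_{g1}\hat\Sigma_g+m_{g0}\hat U_g)$, so
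$$M-\sum_g\frac{m_{g1}}{\sqrt{m_{g2}}}Q_g=\sum_gc_g\hat U_g,\qquad c_g=m_{g0}\Big(1-\frac1{\hat\kappa_g}\Big).$$
The $c_g$ lie between two positive constants. Thus $\sum_gc_gU_g$ has bounded Frobenius norm and is within $O(\gamma^{1/16})$ of $W_*+\mathbb RM$.

Put $V=\operatorname{dir}(W_*+\mathbb RM,\gamma)$. For unit $u\perp V$, (6) gives $\sum_gc_g(u'\mu_g)^2=O(\gamma^{1/16})$. Therefore $\operatorname{dist}(\mu_g,V)=O(\gamma^{1/32})$. The space $W=W_*+\mathbb S(V)$ is within $O(\gamma^{1/32})$ of $Q_g$ and of $U_g$, and hence of $\Sigma_g$.

Finally, repeat the construction for every $\tilde s$ in a $\gamma$-grid of $[-K,K]$. Discard any run that violates the dimension bounds, and add up the remaining subspaces. The sums have bounded dimension and locate the mixture to accuracy $O(\gamma^{1/32})$, so Lemma 2 applies. Forming each $\mathcal M$ costs $O(np^4)$ operations. ∎

### 4.5. Equal-volume models

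With equal volumes, good and bad points can be told apart. The means are then found by comparing two scatter matrices, as in invariant coordinate selection (Tyler et al., 2009). This gives Theorem 1(c).

**Proposition 3.** *For every common pair $(\alpha,\eta)$ with $\eta>1$, model EVV is tractable.*

*Proof.* Use unit weights throughout, and let $\lambda=(\det\Sigma_g)^{1/p}$ be the common volume. By Lemma 1, $\mathcal M=\sum_jw_j\hat T_j\otimes\hat T_j+O(1)$. The span $W_0$ of its leading $2K$ eigenvectors is therefore within $O(1)$ of every $S_j$.

Draw a second sample, and put $R_i=\Pi_{W_0}(x_ix_i')$. The $2K$ coordinates of $R_i$ are quadratic polynomials in normal variables with bounded variance, so their twelfth central moments are bounded. By a union bound, $\|R_i-S_{j(i)}\|_F\le p^{1/4}$ for all $i$, with probability tending to one.

Clip the eigenvalues of $R_i$ to $[1/L,L]$, and let $r_i$ be their geometric mean. By the Hoffman–Wielandt inequality, $\log r_i$ is within $Lp^{-1/4}$ of $\log\lambda$ for a good point, and of $\log(\eta\lambda)$ for a bad point. For large $p$, the midrange of the $\log r_i$ separates the two kinds exactly.

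Put $\bar\Sigma=\sum_g\pi_g\Sigma_g$ and $B=\sum_g\pi_gU_g$. By Lemma 1, the means of $x_ix_i'$ over the good and over the bad points are within $O(\gamma)$ of $\bar\Sigma+B$ and $\eta\bar\Sigma+B$ in operator norm. A linear combination of them estimates $B$ with the same accuracy. Since $B$ has rank at most $K$, the span $V$ of the leading $K$ eigenvectors of this estimate satisfies $\operatorname{dist}(\mu_g,V)=O(\sqrt\gamma)$.

Now try all lists of at most $K$ vectors $v_g$ from a $\gamma$-net of the ball of radius $L$ in $V$. For one list, $|v_g-\pi_g^{1/4}\mu_g|=O(\sqrt\gamma)$ for all $g$, and then
$$\mathcal M+\tfrac23\sum_g\mathcal R_{v_gv_g'}=\sum_j\mathcal R_{\sqrt{w_j}\hat T_j}+O(\sqrt\gamma).$$
Apply Proposition 1 to each list, discarding runs that violate its dimension bound. Let $W$ be the sum of the outputs and $\mathbb S(V)$. Then $V$ and $W$ locate the mixture to accuracy $O(\gamma^{1/32})$, and Lemma 2 applies. ∎

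## 5. Hardness below the threshold

Fix $\alpha$ and $1<\eta<\eta^*$, and write $\bar\alpha=1-\alpha$. The plan, due to Diakonikolas et al. (2017), is to match moments along a hidden direction. The new difficulty is that each cluster now appears at two scales. The length of an observation reveals its scale, so moments must be matched at all scales simultaneously.

### 5.1. Levels and shells

Let $u$ be a unit vector. A cluster of *level* $\ell\ge0$ and *type* $(a,d)$, where $a\in\mathbb R$ and $0<d<1$, has
$$\mu=\eta^{\ell/2}a\,u,\qquad \Sigma=\eta^\ell(I-d\,uu').$$
Such clusters have common eigenvectors, so they belong to model VVE. We give them positive masses, always split equally between $a$ and $-a$, and normalize at the end.

*Shell* $\ell$ consists of the good components of level $\ell$ and the bad components of level $\ell-1$. After division by $\eta^{\ell/2}$, every component in this shell is standard normal on $u^\perp$. Its coordinate along $u$ is independent of the others, with law $N(a,1-d)$ if it is good and $N(a/\sqrt\eta,1-d)$ if it is bad. Let $A_\ell$ be the resulting finite symmetric measure on the line.

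Let $H_m$ be the monic Hermite polynomials, orthogonal for $N(0,1)$, and fix $k$. The *defect* of shell $\ell$ is the vector $(\int H_{2j}\,dA_\ell)_{j=1}^k$. If it vanishes, the normalized $A_\ell$ has the first $2k$ moments of $N(0,1)$. The law $N(a,1-d)$ contributes to the defect the vector
$$h(a,d)=\big(d^jH_{2j}(a/\sqrt d)\big)_{j=1}^k .$$

### 5.2. Matching moments

Lemma 3 shows that two adjacent levels can produce any defects in the three shells that they occupy. It is the only place where $\eta<\eta^*$ is used.

**Lemma 3.** *For every $k$, the convex cone generated by the vectors*
$$\big(\alpha h(a,d),\ \bar\alpha h(a/\sqrt\eta,d),\ 0\big)\quad\text{and}\quad\big(0,\ \alpha h(a,d),\ \bar\alpha h(a/\sqrt\eta,d)\big),$$
*with $a\in\mathbb R$ and $0<d<1$, is the whole of $\mathbb R^{3k}$.*

*Proof.* Otherwise, some nonzero $(b_0,b_1,b_2)\in\mathbb R^{3k}$ has nonnegative inner product with all these vectors. Let $j$ be the first index such that $(\beta_0,\beta_1,\beta_2)=(b_{0j},b_{1j},b_{2j})$ is nonzero. Take the type $(ta,t^2)$, divide by $t^{2j}$, and let $t\to0$. This gives
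$$\psi_\ell(a):=\alpha\beta_\ell H_{2j}(a)+\bar\alpha\beta_{\ell+1}H_{2j}(a/\sqrt\eta)\ge0\qquad(a\in\mathbb R,\ \ell=0,1).$$
The two polynomials on the right are linearly independent, so $\psi_\ell\equiv0$ only if $\beta_\ell=\beta_{\ell+1}=0$.

For $Z\sim N(0,v)$, the Hermite generating function and Stein's identity give
$$EH_{2j}(Z)=(2j-1)!!\,(v-1)^j,\qquad E\{Z^2H_{2j}(Z)\}=(2j-1)!!\,v(v-1)^{j-1}\{(2j+1)v-1\}.\tag{11}$$
If $\psi_\ell\not\equiv0$, integrating it against $N(0,\eta)$ and against $N(0,1)$ shows that $\beta_\ell>0$ and $(-1)^j\beta_{\ell+1}>0$. At least one $\psi_\ell$ is nonzero, so $\beta_1\ne0$, and then both are nonzero. It follows that $\beta_0>0$, $\beta_1>0$ and $j$ is even.

Next, $\int a^2\psi_0(a)\,\phi(a;0,1)\,da>0$. By (11), this integral is a positive multiple of
$$(\eta^{-1}-1)^{j-1}\{(2j+1)/\eta-1\}.$$
Since $j$ is even, we must have $\eta>2j+1$. As $\eta<10$, only two cases remain.

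If $j=4$, then $9<\eta<10$. With $y=a^2$,
$$H_8(a)=y^2(y^2-28y+210)-420y+105 .$$
This equals $-132$ at $y=1$. For $9\le y\le10$, it is at most $y(39y-420)+105<0$. Hence $\psi_0(\sqrt\eta)<0$, a contradiction.

If $j=2$, then $H_4(a)=a^4-6a^2+3$ is negative for $3-\sqrt6<a^2<3+\sqrt6$. The ratio of these endpoints is $\eta^*>\eta$. So there is $a$ such that both $a^2$ and $a^2/\eta$ lie in this interval. Again $\psi_0(a)<0$, a contradiction. ∎

Apply Lemma 3 to the vectors $(\pm e_i,0,0)$, where $e_1,\dots,e_k$ is the standard basis. We obtain a constant $C_k$ with the following **repair property**. A defect $y$ in any shell $\ell$ can be cancelled, without changing any other defect, by adding finitely many clusters of levels $\ell$ and $\ell+1$ with total mass at most $C_k|y|$.

### 5.3. The lower bound

The following result is Theorem 1(b). The last step of its proof is the correlation argument of Feldman et al. (2017) and Diakonikolas et al. (2017).

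**Proposition 4.** *If $1<\eta<\eta^*$, model VVE with common pair $(\alpha,\eta)$ is SQ-hard. If $z:=\bar\alpha\sqrt\eta/\alpha<1$, any $\delta<1/2$ can be used.*

*Proof.* Given $c$, put $k=4c+1$.

*Step 1: construction.* Let $\Phi$ be the standard normal law, and let $D\nu$ be the image of a measure $\nu$ under $a\mapsto a/\sqrt\eta$. Then $D\Phi\le\sqrt\eta\,\Phi$. Fix $N\ge1$, put $\nu_{-1}=0$, and define
$$\alpha\nu_\ell=z^\ell\Phi-\bar\alpha D\nu_{\ell-1},\qquad \ell=0,\dots,N-1 .$$
By induction, $0\le\alpha\nu_\ell\le z^\ell\Phi$ and $\bar\alpha D\nu_\ell\le z^{\ell+1}\Phi$.

Suppose for a moment that level $\ell$ has types $(a,1)$, with $a$ distributed according to $\nu_\ell$. Then $A_\ell=z^\ell\Phi$ for $\ell<N$, and these shells have no defect. The last shell has $A_N\le z^N\Phi$, so its defect has norm at most $C_k'z^N$, where $C_k'$ depends only on $k$.

By Gauss quadrature, replace each $\nu_\ell$ with a finitely supported symmetric measure that has the same moments of orders $0,\dots,2k$. Then replace $d=1$ with $d=1-\sigma^2$, and call the resulting clusters *thin*. Their total mass is at least 1, and the defects change by $o(1)$ as $\sigma\to0$. Repair all the defects and normalize, obtaining a mixture $P_u$. The thin clusters have total probability at least $\beta-o(1)$, where
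$$\beta=\big(1+C_kC_k'z^N\big)^{-1}.$$
If $z<1$, we can make $\beta$ arbitrarily close to 1 by choosing $N$ large. Fix any $\delta<\beta/2$.

*Step 2: the mixtures are far apart.* Let $F$ be the finite set of values $u'\mu$ of the thin clusters, which does not depend on $\sigma$. Put $E_u=\{x:\operatorname{dist}(u'x,F)\le\sqrt\sigma\}$. Then $P_u(E_u)\ge\beta-o(1)$.

If $|u'v|\le1/2$, the variance of $u'X$ is at least $3/4$ in every component of $P_v$, so $P_v(E_u)=O(\sqrt\sigma)$. Fix $\sigma$ so small that $d_{\rm TV}(P_u,P_v)>2\delta$ for all such pairs. None of the masses, levels or types depends on $p$ or $u$. Hence $P_u\in\mathcal F_p(K)$ for some fixed $K$.

*Step 3: queries cannot find $u$.* Let $c_\ell$ be the probability of shell $\ell$, and put $P_0=\sum_\ell c_\ell N(0,\eta^\ell I)$. Adjoin the shell label to the observation. The likelihood ratio of $P_u$ to $P_0$ is then
$$1+f_u(\ell,x)=\zeta_\ell\big(\eta^{-\ell/2}u'x\big),$$
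where $\zeta_\ell$ is the density of the normalized $A_\ell$ with respect to $\Phi$.

Each $\zeta_\ell$ is bounded, because all the variances $1-d$ are below 1. Its orthonormal Hermite coefficients $a_{\ell m}$ vanish for $1\le m\le2k$. By Mehler's formula,
$$E_0(f_uf_v)=\sum_\ell c_\ell\sum_{m>2k}a_{\ell m}^2(u'v)^m .$$
Thus $|E_0(f_uf_v)|\le\chi|u'v|^{2k}$, where $\chi=E_0f_u^2$ does not depend on $p$.

Two independent random unit vectors satisfy $|u'v|>p^{-1/4}$ with probability at most $2e^{-\sqrt p/2}$. So there is a set $\mathcal U$ of $\lfloor e^{\sqrt p/8}\rfloor$ unit vectors whose pairwise inner products are at most $p^{-1/4}$ in absolute value.

Put $t=p^{-c}$. For a query $\varphi$, let $\mathcal B$ be the set of $u\in\mathcal U$ such that $|E_0(\varphi f_u)|>t$. With suitable signs, the Cauchy–Schwarz inequality gives
$$|\mathcal B|^2t^2\le E_0\Big(\sum_{u\in\mathcal B}\pm f_u\Big)^2\le\chi|\mathcal B|+\chi p^{-k/2}|\mathcal B|^2 .$$
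For large $p$, we have $\chi p^{-k/2}\le t^2/2$. Therefore $|\mathcal B|\le2\chi p^{2c}$.

Answer each query with $E_0\varphi$ whenever that answer is valid, and fix the random choices of the algorithm. For all but $2\chi p^{2c}e^{\sqrt p/10}$ elements of $\mathcal U$, the algorithm receives exactly the answers of $P_0$, and so it returns the same output. By Step 2, this output is within $\delta$ of at most one $P_u$. The probability of success, averaged over $u\in\mathcal U$, therefore tends to zero. ∎

## 6. Further aspects

### 6.1. Optimality of the sample size

The order $p^2$ cannot be improved by any method, even for $G=1$ and $\mu_1=0$. By a volume argument, the ball $\|\Sigma-I\|_F\le1/2$ contains $2^{p(p+1)/2}$ matrices at mutual distance at least $1/4$. The corresponding contaminated normal laws have bounded Kullback–Leibler divergences, by convexity.

Their good components are at total variation distance bounded away from zero, by the formula for the Hellinger affinity. For large $p$, the statistic $|x|^2/p$ separates good from bad points, so the same is true of the contaminated laws. Fano's inequality now shows that, for small $\delta$, a positive multiple of $p^2$ observations is necessary.

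### 6.2. Clustering and detection of bad points

Let $z_j(x)$ be the posterior probability of component $j$ under $P$, and let $\hat z_j(x)$ be its counterpart under $\hat P$. These probabilities determine both the cluster assignment and the decision between good and bad. To estimate them, we use a quantitative form of the identifiability condition of Punzo and McNicholas (2016):
$$d_{\rm TV}\{N(\mu_g,b\Sigma_g),N(\mu_h,a\Sigma_h)\}\ge1/K\qquad\text{for } g\ne h,\ b\in\{1,\eta_g\},\ a>0.\tag{12}$$

We also use the identifiability theorem of Bakshi et al. (2022), in the following form; see also Liu and Moitra (2021). For every $m$ and $\varepsilon$, there is $\delta>0$, independent of $p$, with this property. If two mixtures of at most $m$ normal laws are within $\delta$ in total variation, then, apart from weight at most $\varepsilon$ in each, their components can be divided into matched groups. Matched groups have weights within $\varepsilon$, and each member of one is within $\varepsilon$ in total variation of each member of the other.

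**Proposition 5.** *In the setting of Proposition 2 or 3, suppose that $G$ is known and (12) holds. For every $\varepsilon>0$, the same orders of sample size and computation give, with probability at least $1-\varepsilon$ and after relabelling the clusters,*
$$E\sum_j|\hat z_j(X)-z_j(X)|\le\varepsilon,$$
*where $X\sim P$ is a new observation. In particular, the plug-in rules for clustering and for detecting bad points have error rates within $\varepsilon$ of the Bayes rates.*

*Proof.* Keep only candidates with $G$ clusters in Lemma 2. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $p$. The $2G$ true components have weights at least $K^{-2}$, and they are uniformly separated, by (12) and because the $\eta_g$ are bounded away from 1. The cited theorem therefore matches them bijectively with the $2G$ fitted components, with errors $o(1)$.

Suppose that a fitted good component $N(\hat\mu,\hat\Sigma)$ is matched with the true component $N(\mu_h,S)$. Multiplying both covariance matrices by $\hat\eta>1$ does not increase their Hellinger distance. So the fitted bad component $N(\hat\mu,\hat\eta\hat\Sigma)$ is within $o(1)$ of $N(\mu_h,\hat\eta S)$. By (12), it is matched with the other component of cluster $h$.

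Moreover, $S=\Sigma_h$, because $N(\mu_h,\hat\eta\eta_h\Sigma_h)$ cannot be close to $N(\mu_h,\Sigma_h)$. The matching thus respects both the clusters and the distinction between good and bad. Writing $\phi_j$ and $\hat\phi_j$ for the component densities, we conclude that
$$E\sum_j|\hat z_j(X)-z_j(X)|\le2\sum_j\int|\hat q_j\hat\phi_j-q_j\phi_j|=o(1).\qquad∎$$

## 7. Discussion

For a common contamination, the computational status of the unconstrained mixture has been determined at every degree of contamination, including the threshold itself. Above the threshold, all fourteen parsimonious models are tractable. Below it, VVE and VVV are SQ-hard, whereas the seven equal-volume models remain tractable. Without contamination even EEE is hard, because the example of Diakonikolas et al. (2017) has a common covariance matrix. Parsimony and outliers therefore both affect what can be computed, and mild outliers can be a source of information about the clusters.

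The results have limits. They concern the exponent of $p$, and the constants in the running time are very large. The eigenvalue constraint in (2) is used by the algorithms, although it is also satisfied by the hard examples. The lower bound, like its counterpart for normal mixtures, is proved for statistical query algorithms only. Nothing is claimed about the ECM algorithm.

The behaviour of models VII, VEI, VVI, VEE and VEV for $\eta<\eta^*$ is not settled here. It would also be interesting to find a necessary and sufficient version of (3) when the contamination differs between clusters.
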